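\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,float,geometry}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Definition,sibling=thm,style=definition]{defn}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiclass Multicalibration at the Non-adaptive Rate\\ with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

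\begin{document}
\maketitle

\begin{abstract}
Multicalibration asks a predictor to be unbiased on every cell formed by a group and a bin of its own predictions. The cells move whenever the predictor is corrected, which makes it hard to reuse samples. We show that this adaptivity costs only polylogarithmic factors, even when the groups are accessible only through an empirical risk minimization (ERM) oracle. Given a $k$-class predictor, $N$ samples, and groups of VC dimension $d$, our algorithm returns a deterministic predictor whose conditional bias on every cell of probability $\mu$ is $\tilde O(\sqrt{d/(\mu N)})$. The squared error grows by at most $\tilde O(d/N)$. This extends $\ell_p$ calibration to multicalibration, answering a question of Bairaktari and Nguyen, and improves their exponent for every $1<p<\infty$. It also gives oracle-efficient binary swap multicalibration with a nearly optimal $\tilde O(d/\varepsilon^3)$ samples, where the previous bound was $\tilde O(d/\varepsilon^4)$. The main tool is a new way to reuse samples without adding noise.
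\end{abstract}

\section{Introduction}

People who base decisions on predicted probabilities need to be able to take them at face value. Calibration \cite{Daw82} makes this precise: among the inputs that receive a given prediction, the labels should be distributed as predicted. Multicalibration \cite{HKRR18} asks for the same inside each member of a class $\cG$ of overlapping groups. Once the predictions are divided into bins, the objects of interest are the \emph{cells}. A cell consists of the members of one group whose predictions fall in one bin. We study how many samples it takes to remove the bias from every cell of a $k$-class predictor.

There are two obstacles. The first is computational. Useful classes of groups are too large to list, so an algorithm should reach $\cG$ only through a learning primitive such as an ERM oracle. The second is statistical. Suppose that $\cG$ has VC dimension $d$. If the predictor were fixed in advance, $N$ samples would reveal the average label on every cell of probability $\mu$ up to an error of $\tilde O(\sqrt{d/(\mu N)})$. We call this the \emph{non-adaptive rate}. However, correcting one cell moves inputs between bins and changes the cells of the other groups. After many corrections, the cells depend on the sample in a complicated way.

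Bairaktari and Nguyen \cite{BN25} addressed the second obstacle for a single group. They introduced the $\ell_p$ calibration error and showed that, for every $p>1$, it can be reduced to $\varepsilon$ with $\tilde O((2/\varepsilon)^{2p/(p-1)})$ samples while nearly preserving the accuracy of a given predictor. Their algorithm only merges bins, and they use this structure to pay a polylogarithmic price for adaptivity. They ask for an extension to multicalibration, where corrections also split bins.

Recent work obtains optimal sample bounds for binary multicalibration through online learning \cite{CLNR26,NR26,Oko26}. These algorithms either enumerate the groups or have error bounds that do not shrink with the mass of a cell. The cost is visible in swap multicalibration, where every bin is audited by its own worst group. For this problem, Okoroafor \cite{Oko26} shows that $\tilde\Theta(d/\varepsilon^3)$ samples are necessary and sufficient with exponential time, and gives an oracle-efficient algorithm that uses $\tilde O(d/\varepsilon^4)$ samples. We therefore look for an oracle-efficient algorithm with two properties:
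\begin{enumerate}
\item Every cell of the resulting predictor is unbiased at the non-adaptive rate.
\item The resulting predictor is almost as accurate as the given one.
\end{enumerate}
We show that both can be achieved, for any binning and any number of classes. The notation $\tilde O$ hides factors polylogarithmic in the sample size, $k$, and the inverse failure probability.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
Given a predictor $f:\X\to\Delta_k$, $N$ samples, and an ERM oracle for $\cG$, one can compute, in time polynomial in $N$ and $k$, a deterministic predictor $h:\X\to\Delta_k$ that has:
\begin{enumerate}
\item $\|\E[y-h(x)\mid x\in C]\|_2\le\tilde O\big(\sqrt{d/(N\,\P[x\in C])}\big)$ on each of its cells $C$, and
\item squared error at most that of $f$ plus $\tilde O(d/N)$.
\end{enumerate}
\end{thm}

It follows that $\tilde O\big(d\,(2/\varepsilon)^{\max\{2,\,p/(p-1)\}}\big)$ samples suffice for $\ell_p$ multicalibration error $\varepsilon$, even in the swap sense. For one group and $p\le2$, this is the square root of the bound of \cite{BN25}. For binary outcomes, we obtain oracle-efficient swap multicalibration with $\tilde O(d/\varepsilon^3)$ samples. This matches the lower bound of \cite{Oko26}, which holds for all learners.

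\subsection{Our techniques}

We start from the usual iterative algorithm, which asks the oracle for a biased cell in a sample $S_1$ and corrects it. Each correction extracts $\tilde O(d)$ bits from $S_1$. At the accuracy we need, there may be nearly $N/d$ corrections, so $S_1$ can be badly overfitted. The standard remedy is to select the cell with differential privacy, but an ERM oracle gives no direct way to do so.

Our first idea is to let $S_1$ overfit and to learn the resulting discrepancy. Using the same oracle, we train a \emph{discriminator} that tries to tell $S_1$ from a second sample $S_2$. When it can no longer be improved, its optimality conditions provide a correction under which $S_1$ and $S_2$ agree on all current cells. The two samples come from the same distribution, so the discriminator's score is at most proportional to the number of bits extracted from them. We accept an update to the discriminator only if it gains a large multiple of its own description length. As a result, the discriminator is updated at most one fifth as often as the predictor, and $S_2$ is less overfitted than $S_1$. We correct $S_2$ with a third sample in the same way, and so on. The last of $O(\log N)$ samples never causes an update, so it behaves like fresh data.

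The second idea is abstention. An algorithm that has extracted $b$ bits from a sample of size $n$ can single out a region of mass about $b/n$ that contains no sample point. No correction attached to the sample points can account for such a region. We therefore abstain wherever a discriminator becomes large. The inequality that limits the number of updates also shows that we abstain on at most about half of the mass. We serve that part with fresh samples, and finish in $O(\log N)$ phases.

Finally, every update must pay a quadratic penalty proportional to the mass of its cell. This gives the dependence on $\mu$. The penalty is linear in the indicator of the group, so the best group is still found by one oracle call.

\subsection{Related work}

The closest works are \cite{BN25,NR26,Oko26}. Collina, Lu, Noarov, and Roth \cite{CLNR26} showed that binary multicalibration in expected calibration error needs $\tilde\Theta(\varepsilon^{-3})$ samples. Noarov and Roth \cite{NR26} attained this rate with a deterministic predictor. They also showed that, for scalar outcomes, any finite family $\mathcal A$ of outcome indistinguishability tests \cite{DKRRY21} can be passed up to error $\varepsilon$ with $\tilde O(\log|\mathcal A|/\varepsilon^2)$ samples. Their algorithms enumerate the groups. Up to logarithmic factors, our Theorem \ref{thm:tests} extends the latter result to oracle access, to many classes, and to errors that scale with the mass of the test.

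Okoroafor \cite{Oko26} gave an oracle-efficient algorithm for ordinary binary multicalibration with $\tilde O(d/\varepsilon^3)$ samples. Its deterministic version uses an order on the feature space and stores sample points, which ours does not. The $\tilde O(d/\varepsilon^4)$ algorithm for the swap notion in that paper outputs a randomized predictor. Bias bounds that scale with the square root of the frequency of an event were known in the online setting, for randomized predictions and an explicit list of events \cite{NRRX25}. Swap multicalibration is due to \cite{GKR23}. For many classes, see also \cite{GKSZ22,HJZ23,DLLT23,GHR24}.

Earlier iterative algorithms handle adaptivity by resampling \cite{GKSZ22} or by differential privacy \cite{HKRR18,HJZ23,BN25}. General mechanisms for adaptive statistical queries \cite{DFHPRR15,BNSSSU16,NT26} answer queries one at a time, so using them to search for a biased cell requires listing the groups.

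Several of our ingredients are known. Multiplicative updates of multiclass predictors appear in \cite{HJZ23,DLLT23}. Union bounds over short transcripts appear in \cite{DFHPRR15,BH15}, and \cite{DFHPRR15} also checks a training set against a holdout. Abstaining where a learner can distinguish two samples is used for distribution shift in \cite{GKKM20}. Our penalty combines the $p$-norm potentials of \cite{GLS01} with the offset technique of \cite{LRS15}. We use a Hadamard matrix over classes in the way that \cite{Oko26} uses one over bins. The new part is the chain of discriminators, its combination with abstention, and its analysis.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be the feature space, let $k\ge2$, and let $\Delta_k$ be the probability simplex in $\R^k$. Examples $(x,y)$ are drawn independently from a distribution $D$, where $y$ is the one-hot encoding of a label. The proofs use only that $y\in\Delta_k$, so outcomes in $[0,1]$ are covered by the case $k=2$. We write $\mathbf 1$ for the all-ones vector in $\R^k$. A \emph{binning} is any map $R$ from $\Delta_k$ to a finite set. An example is the rounding $R(u)_j=\lfloor\lambda u_j\rfloor/\lambda$ used in \cite{BN25}.

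The class of groups $\cG\subseteq\{0,1\}^{\X}$ contains the constant function $1$, has VC dimension at most $d$ for some $d\ge1$, and satisfies the usual measurability conditions. By Sauer's lemma, it has at most $(m+1)^d$ restrictions to any $m$ points. An \emph{ERM oracle} takes points $x_1,\dots,x_m$ with real weights $\omega_1,\dots,\omega_m$ and returns a group that maximizes $\sum_i\omega_ig(x_i)$. Ties may be broken by any rule that depends only on the current query. Running times count oracle calls, operations on real numbers, and evaluations of the given functions and of the returned groups.

Throughout, $r=2\lceil\log_2k\rceil$ and $\Psi(u)=\frac12\|u\|_r^2$. The function $\Psi$ is a smooth substitute for $\|u\|_\infty^2$.

\begin{restatable}{lem}{lemPsi}\label{lem:psi}
For all $u,z\in\R^k$, we have $\frac12\|u\|_\infty^2\le\Psi(u)\le\|u\|_\infty^2$, $\|\nabla\Psi(u)\|_1\le2\|u\|_\infty$, and
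\[
\Psi(u+z)\le\Psi(u)+\ip{\nabla\Psi(u)}{z}+r\|z\|_\infty^2.
\]
\end{restatable}

We also need two standard concentration bounds. Lemmas \ref{lem:psi} and \ref{lem:conc} are proved in the Appendix.

\begin{restatable}{lem}{lemConc}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be independent copies of a random variable $\xi$ with $|\xi|\le1$. For every $u>0$,
\[
\P\Big[\sum_{i}\xi_i>n\,\E[\xi+\xi^2]+u\Big]\le e^{-u}.
\]
\end{restatable}

\begin{lem}\label{lem:uc}
\cite[Theorem 26.5 and Lemma 26.8]{SSBD14} Suppose that a class of functions with values in $[-2,2]$ has at most $\Pi$ restrictions to any $m$ points. With probability at least $1-\delta$ over $m$ independent samples, the empirical mean of every function in the class is within $O\big(\sqrt{\ln(2\Pi/\delta)/m}\big)$ of its expectation.
\end{lem}

\section{Multiclass Multicalibration under $\ell_p$ Error}\label{sec:main}

We extend the $\ell_p$ calibration error to groups in its strong form, where each bin may choose a different group.

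\begin{defn}
Fix a binning $R$ and a predictor $h:\X\to\Delta_k$. The error vector and the mass of the cell given by a group $g$ and a bin $v$ are
\[
e_h(g,v)=\E\big[(y-h(x))\,g(x)\,\one[R(h(x))=v]\big],\qquad
\mu_h(g,v)=\P\big[g(x)=1,\ R(h(x))=v\big].
\]
The $\ell_p$ swap multicalibration error of $h$ is
\[
\Err_p(h,\cG)=\Big(\sum_v\sup_{g\in\cG}\|e_h(g,v)\|_p^p\Big)^{1/p},
\]
with the usual interpretation for $p=\infty$.
\end{defn}

For $\cG=\{1\}$ and the rounding above, this is the error of \cite{BN25}. Moving the supremum outside the sum gives the ordinary multicalibration error, which is no larger.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1)$, a binning $R$, and a predictor $f:\X\to\Delta_k$. There is a deterministic algorithm that uses $N\geq 2$ samples, $O(kN^2)$ ERM calls, and time polynomial in $N$ and $k$, and returns a predictor $h:\X\to\Delta_k$ with the following guarantee. For some
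\[
\gamma=O\left(\frac{\big(d\log N+\log(k/\delta)\big)\log^6N\,\log^2k}{N}\right),
\]
with probability at least $1-\delta$:
\begin{enumerate}
\item $\|e_h(g,v)\|_2\le2\sqrt{\gamma\,\mu_h(g,v)}$ for every $g\in\cG$ and every bin $v$;
\item $\Err_p(h,\cG)\le2\gamma^{\min\{1/2,\,1-1/p\}}$ for every $p\in(1,\infty]$;
\item $\E\big[g(x)\big(\|h(x)-y\|_2^2-\|f(x)-y\|_2^2\big)\big]\le3\gamma$ for every $g\in\cG$.
\end{enumerate}
The value $h(x)$ can be computed in polynomial time from $f(x)$ and the membership of $x$ in at most $N$ groups.
\end{thm}

\begin{cor}\label{cor:binary}
Let $\mathcal C\subseteq\{-1,1\}^{\X}$ have VC dimension $d$, let the outcome $Y$ lie in $[0,1]$, and let $\varepsilon\in(0,1)$. With $\tilde O(d/\varepsilon^3)$ samples and polynomially many ERM calls to $\mathcal C$, one can compute a deterministic predictor $\bar h:\X\to[0,1]$ with at most $\lceil1/\varepsilon\rceil$ values such that, with probability at least $1-\delta$,
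\[
\sum_v\sup_{\chi\in\mathcal C}\big|\E\big[\chi(x)\,\one[\bar h(x)=v]\,(v-Y)\big]\big|\le\varepsilon .
\]
\end{cor}

For every $\varepsilon\le10^{-6}$, there is a class of VC dimension at most $d$ for which any learner needs $\Omega(d/\varepsilon^3)$ samples to achieve this guarantee with probability $2/3$ \cite[Theorem 1.2(a)]{Oko26}. Thus the corollary, and the value of $\gamma$ in item 1 of Theorem \ref{thm:main}, are optimal up to logarithmic factors.

We derive Theorem \ref{thm:main} from a statement about arbitrary tests that depend on the prediction.

\begin{defn}
A \emph{template} is a pair $(R,w)$, where $R$ is a binning and $w:\X\times\Delta_k\to[-1,1]^k$. Given a finite set $\cT$ of templates, a \emph{test} $\tau$ consists of a template $(R,w)\in\cT$, a bin $v$ of $R$, and a group $g\in\cG$. For a predictor $h$, we write
\[
a_{\tau,h}(x)=g(x)\,\one[R(h(x))=v]\,w(x,h(x)).
\]
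\end{defn}

\begin{thm}\label{thm:tests}
Algorithm \ref{alg:full} uses $N$ samples, $O(|\cT|N^2)$ ERM calls, and time polynomial in $N$, $k$, and $|\cT|$. With probability at least $1-\delta$, its output $h$ satisfies
\[
\big|\E\ip{a_{\tau,h}(x)}{y-h(x)}\big|\le\sqrt{\gamma\,\E\|a_{\tau,h}(x)\|_\infty^2}+\gamma
\]
for every test $\tau$, where $\gamma=O\big((d\log N+\log(|\cT|/\delta))\log^6N\,\log^2k/N\big)$.
\end{thm}

The freedom to choose the binning matters. Under a very fine binning all cells may be light, and then a bound on each cell says little. Binning by the action of a decision maker gives a guarantee that remains meaningful for any $k$.

\begin{cor}\label{cor:decision}
Consider $B$ actions with loss vectors $\ell_1,\dots,\ell_B\in[0,1]^k$, and a decision maker who plays an action $b$ minimizing $\ip{\ell_b}{h(x)}$, with ties broken by index. With $B^2$ templates, Algorithm \ref{alg:full} returns an $h$ for which the following holds with probability at least $1-\delta$. For all groups $g_1,\dots,g_B\in\cG$ and actions $\pi(1),\dots,\pi(B)$, replacing each action $b$ by $\pi(b)$ on the group $g_b$ lowers the expected loss by at most $\tilde O(\sqrt{dB/N})$.
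\end{cor}

Algorithm \ref{alg:outline} gives an outline of our method, and Algorithm \ref{alg:full} gives the details. Theorem \ref{thm:tests} is trivial when $\gamma\ge2$, so we may assume that $N\ge64$ and $N\ge\max\{\Lambda,L^2\}$, where the parameters are
\begin{gather*}
L=\lceil\log_2N\rceil,\qquad n=\lfloor N/L^2\rfloor,\qquad K=16rL,\qquad \eta_0=\frac1{200K},\\
\Lambda=12d\ln N+\ln(|\cT|/\delta),\qquad\alpha=288\Lambda,\qquad\beta=256rL^2\alpha .
\end{gather*}
The set of step sizes is $H=\{\pm2^{-s}\eta_0:s=0,\dots,L\}$. One should think of $\Lambda$ as the description length of an update, and of $\alpha$ and $\beta$ as the progress required from an update to a discriminator and to the predictor.

\begin{algorithm}
\caption{Multiclass Multicalibration Outline}\label{alg:outline}
Repeat $L$ times, on the inputs that do not yet have a final prediction:

\quad Take fresh samples $S_1,\dots,S_L$

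\quad While one of the following steps applies, perform the first that does:

\qquad If $S_i$ and $S_{i+1}$ disagree on a test after correction, update their discriminator

\qquad\quad and abstain wherever it has become large

\qquad If the corrected sample $S_1$ shows that a test is violated, update the predictor

\quad Make the predictions final wherever the algorithm has not abstained
\end{algorithm}

The algorithm has $L$ phases. A phase works on the set $U\subseteq\X$ of inputs left by the earlier phases and uses fresh samples $S_1,\dots,S_L$ from $D$, each of size $n$. Its \emph{state} consists of the predictor $h$ and the discriminators $\theta_1,\dots,\theta_{L-1}:\X\to\R^k$. The state determines the \emph{active set}
\[
A=\Big\{x\in U:\ \|\theta_i(x)\|_\infty\le\frac1{4L}\text{ for all }i\Big\}.
\]
For a test $\tau$ and the current state, let
\[
a(x)=\one[x\in A]\,a_{\tau,h}(x),\qquad m(x)=\|a(x)\|_\infty^2\in[0,1].
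\]
Each test has two \emph{probes} $\phi:\X\to\R^k$. The \emph{error probe} is $\phi=a-\ip{a}{h}\mathbf 1$, for which $\ip{\phi}{y}=\ip{a}{y-h}$. The \emph{mass probe} is $\phi=m\mathbf 1$, for which $\ip{\phi}{y}=m$. A probe is passed from the last sample to the first by the pointwise recursion
\begin{equation}\label{eq:transport}
\phi_L=\phi,\qquad\phi_i=\phi_{i+1}+\ip{\nabla\Psi(\theta_i)}{\phi_{i+1}}\,\mathbf 1 .
\end{equation}
The corrected estimate of the probe and the mass of the test on $S_i$ are
\[
Z_i=\sum_{(x,y)\in S_i}\ip{\phi_i(x)}{y},\qquad M_i=\sum_{(x,y)\in S_i}m(x).
\]
For $1\le i\le L-1$, \emph{check $i$} succeeds if some test, one of its probes, and some $\eta\in H$ satisfy
\begin{equation}\label{eq:checki}
\eta(Z_{i+1}-Z_i)-16r\eta^2M_i>\alpha .
\end{equation}
\emph{Check $0$} succeeds if the error probe of some test and some $\eta\in H$ satisfy
\begin{equation}\label{eq:check0}
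\eta Z_1-16K\eta^2M_1>\beta .
\end{equation}

Check $0$ reads only $S_1$, and check $i\ge1$ reads only $S_i$ and $S_{i+1}$. Since $g$ takes values in $\{0,1\}$, each of $a$, $m$, and $\phi_i$ equals $g$ times a function that does not depend on $g$. Hence, once the template, bin, probe type, and step size are fixed, one oracle call maximizes the left side of \eqref{eq:checki} or \eqref{eq:check0}. A check tries these choices in a fixed order and returns the first witness it finds. It tries only the bins occupied by the points it reads, because the left side is zero for all other bins. In particular, \emph{the outcome of a check, including its witness, depends only on $U$, the samples it reads, and the values of the state at their points.}

\begin{algorithm}
\caption{Multiclass Multicalibration}\label{alg:full}
\textbf{Input:} templates $\cT$, ERM oracle for $\cG$, $N$ samples, parameters $d$ and $\delta$

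\medskip
$U\gets\X$

For each of $L$ phases:

\quad Take fresh samples $S_1,\dots,S_L$ of size $n$

\quad $h(x)\gets\mathbf 1/k$ for $x\in U$, and $\theta_i\gets0$ for $i=1,\dots,L-1$

\quad For rounds $t=1,\dots,N$:

\qquad Run checks $L-1,\dots,1,0$ in this order until one succeeds

\qquad If check $i\ge1$ succeeds with probe $\phi$ and step $\eta$:

\qquad\quad $\theta_i\gets\theta_i+\eta\,\phi_{i+1}$

\qquad Else, if check $0$ succeeds with test function $a$ and step $\eta$:

\qquad\quad $h(x)_j\gets h(x)_je^{\eta a(x)_j}\big/\sum_{j'}h(x)_{j'}e^{\eta a(x)_{j'}}$ for all $x$ and $j$

\qquad Else: leave the loop over rounds

\quad $U\gets U\setminus A$

\medskip
\textbf{Output:} $h$, represented by the list of updates
\end{algorithm}

The analysis takes three subsections. Lemmas \ref{lem:bounded}, \ref{lem:agree}, and \ref{lem:events} control the estimates. Lemmas \ref{lem:progress}, \ref{lem:decay}, and \ref{lem:abstain} bound the number of updates and the mass on which a phase abstains. Lemmas \ref{lem:phase}--\ref{lem:runtime} give the final error and the running time. Until Lemma \ref{lem:general}, we assume that $D$ is supported on at most $N^3$ examples. All proofs are in the Appendix.

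\subsection{Correctness of Estimates}\label{sec:estimates}

Fix a phase. Abstention keeps the corrections small, whichever updates are made.

\begin{restatable}{lem}{lemBounded}\label{lem:bounded}
After any sequence of updates of the two forms in Algorithm \ref{alg:full}, whether or not they satisfy \eqref{eq:checki} or \eqref{eq:check0}, we have $\|\theta_i(x)\|_\infty\le1$ for all $i$ and $x$. Every probe satisfies $\|\phi_i(x)\|_\infty\le4\sqrt{m(x)}$, and every mass probe satisfies $M_i/2\le Z_i\le2M_i$.
\end{restatable}

When no discriminator can be improved, the first sample can stand in for the last.

\begin{restatable}{lem}{lemAgree}\label{lem:agree}
Suppose that checks $1,\dots,L-1$ all fail. Fix a test and $\eta\in H$, and let $M^*=\max_iM_i$. Then:
\begin{enumerate}
\item[(a)] $K\eta^2M^*\le8K\eta^2M_i+L\alpha$ for every $i\in\{1,\dots,L\}$;
\item[(b)] the error probe satisfies $|\eta(Z_L-Z_1)|\le K\eta^2M^*+L\alpha$.
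\end{enumerate}
\end{restatable}

We measure how well a function $\theta:\X\to\R^k$ separates two consecutive samples by
\[
\Gain_i(\theta)=\sum_{(x,y)\in S_{i+1}}\ip{\theta(x)}{y}-\sum_{(x,y)\in S_i}\Big(\ip{\theta(x)}{y}+\Psi(\theta(x))\Big).
\]
Let $c_i$ be the number of rounds of the phase in which check $i$ succeeds, and let $c_L=0$. Let $n_U$ be the number of examples in $S_L$ with $x\in U$. The following events refer to the state at the end of the phase. Expectations are over a fresh example from $D$.

\medskip
\noindent\textbf{Important Events:}
\begin{enumerate}
\item Event $E_1$: for every $i\in\{1,\dots,L-1\}$,
\[
\Gain_i(\theta_i)+\frac n4\,\E\|\theta_i(x)\|_\infty^2\le36\Lambda\,(c_{i-1}+c_i+c_{i+1}+1).
\]
\item Event $E_2$: $n_U\le2n\,\P[x\in U]+\Lambda$.
\item Event $E_3$: if $c_{L-1}=0$, then for every test and every $\eta\in H$, the function
\[
\xi(x,y)=\eta\ip{a(x)}{y-h(x)}-136K\eta^2m(x)
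\]
satisfies $n\,\E[\xi-\xi^2]\le\sum_{(x,y)\in S_L}\xi(x,y)+2\Lambda$.
\end{enumerate}

The central feature of $E_1$ is that discriminator $i$ is charged only for the three checks that read its samples, although it depends on all the updates of the phase.

\begin{restatable}{lem}{lemEvents}\label{lem:events}
With probability at least $1-\delta/4$, the events $E_1$, $E_2$, and $E_3$ hold in every phase.
\end{restatable}

\subsection{Progress of the Updates}\label{sec:progress}

An update to a discriminator increases its gain. An update to the predictor is chosen using $S_1$, but by Lemma \ref{lem:agree} it decreases the log loss on $S_L$.

\begin{restatable}{lem}{lemProgress}\label{lem:progress}
At the end of a phase, $\Gain_i(\theta_i)\ge\alpha c_i$ for $1\le i\le L-1$, and $c_0\le n_U/(128L^2\alpha)$. The phase makes at most $Ln$ updates and ends with a round in which every check fails.
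\end{restatable}

Comparing these lower bounds on the gains with the upper bounds in $E_1$ has two consequences. The last sample never causes an update, and the phase serves about half of its inputs or more.

\begin{restatable}{lem}{lemDecay}\label{lem:decay}
If $E_1$ holds, then $c_i\le c_{i-1}/5$ for every $i\ge1$, and $c_{L-1}=0$.
\end{restatable}

\begin{restatable}{lem}{lemAbstain}\label{lem:abstain}
If $E_1$ and $E_2$ hold, then at the end of the phase
\[
\P[x\in U\setminus A]\le\frac12\,\P[x\in U]+\frac{9L^3\alpha}{n}.
\]
\end{restatable}

\subsection{Termination with Small Multicalibration Error}\label{sec:termination}

At the end of a phase, no test is violated on the corrected sample $S_1$. Lemma \ref{lem:agree} carries this to $S_L$, and $E_3$ carries it to the distribution.

\begin{restatable}{lem}{lemPhase}\label{lem:phase}
If $E_1$ and $E_3$ hold, then at the end of the phase every test and every $\eta\in H$ satisfy
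\[
\eta\,\E\ip{a(x)}{y-h(x)}\le200K\eta^2\,\E[m(x)]+\frac{3\beta}{n}.
\]
\end{restatable}

We now sum over the phases and then remove the assumption on the support. Let $\gamma_0=800KL\beta/n$, so that $\gamma_0=O(r^2L^6\Lambda/N)$.

\begin{restatable}{lem}{lemFinite}\label{lem:finite}
Suppose that $D$ is supported on at most $N^3$ examples. With probability at least $1-\delta/4$, the output $h$ satisfies, for every test $\tau$,
\[
\big|\E\ip{a_{\tau,h}(x)}{y-h(x)}\big|\le3\sqrt{\gamma_0\,\E\|a_{\tau,h}(x)\|_\infty^2}+2\gamma_0 .
\]
\end{restatable}

\begin{restatable}{lem}{lemGeneral}\label{lem:general}
For every distribution $D$, with probability at least $1-\delta$, the inequality of Theorem \ref{thm:tests} holds for all tests with $\gamma=9\gamma_0+O(1/N)$.
\end{restatable}

\begin{restatable}{lem}{lemRuntime}\label{lem:runtime}
The algorithm makes at most $N$ updates and $O(|\cT|N^2)$ oracle calls. It runs in time polynomial in $N$, $k$, and $|\cT|$, and its output can be evaluated in time polynomial in $N$ and $k$.
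\end{restatable}

Lemmas \ref{lem:general} and \ref{lem:runtime} prove Theorem \ref{thm:tests}. Theorem \ref{thm:main} and the two corollaries follow by choosing the templates, as we show in Appendix \ref{app:main}.

\section{Conclusion}

We have shown that an ERM oracle suffices to make every cell of a multiclass predictor unbiased at the non-adaptive rate, up to polylogarithmic factors, while preserving accuracy on every group. Neither the algorithm nor its output uses randomness.

Our constants and logarithmic factors are large. For one group and $p=\infty$, the bound of \cite{BN25} has fewer logarithms than ours, and it would be useful to know how many are necessary. We also do not claim that our bounds on $\Err_p$ are optimal for every $p$ and every binning. Another direction is to apply the chain of discriminators to other iterative algorithms that call a learner on the same data many times.

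\appendix

\section{Proofs from Section \ref{sec:prelim}}

\lemPsi*
\begin{proof}[Proof of Lemma \ref{lem:psi}]
The choice of $r$ gives $k^{1/r}\le\sqrt2$. Hence $\|u\|_\infty\le\|u\|_r\le\sqrt2\|u\|_\infty$, which is the first claim.

Since $r$ is even, $\nabla\Psi(u)_j=\|u\|_r^{2-r}u_j^{r-1}$ for $u\ne0$, and $\nabla\Psi(0)=0$. By H\"older's inequality, $\sum_j|u_j|^{r-1}\le k^{1/r}\|u\|_r^{r-1}$. Therefore $\|\nabla\Psi(u)\|_1\le k^{1/r}\|u\|_r\le2\|u\|_\infty$.

For $u\ne0$, the Hessian of $\Psi$ equals $(r-1)\|u\|_r^{2-r}\,\mathrm{diag}(u_j^{r-2})$ minus a positive semidefinite matrix. H\"older's inequality gives $\sum_ju_j^{r-2}z_j^2\le\|u\|_r^{r-2}\|z\|_r^2$, so the second derivative in direction $z$ is at most $(r-1)\|z\|_r^2\le2r\|z\|_\infty^2$. The gradient is continuous everywhere, and for $z\neq0$ the segment from $u$ to $u+z$ meets the origin at most once. Integrating twice along the segment proves the last claim.
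\end{proof}

\lemConc*
\begin{proof}[Proof of Lemma \ref{lem:conc}]
We have $e^z\le1+z+z^2$ for $|z|\le1$, so $\E e^\xi\le\exp(\E[\xi+\xi^2])$. Apply Markov's inequality to $\exp(\sum_i\xi_i)$.
\end{proof}

\section{Proofs from Subsection \ref{sec:estimates}}

\lemBounded*
\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Outside $A$, the functions $m$ and $\phi_i$ vanish. Let $x\in A$. Both probes satisfy $\|\phi(x)\|_\infty\le2\sqrt{m(x)}$, and Lemma \ref{lem:psi} gives $\|\nabla\Psi(\theta_i(x))\|_1\le1/(2L)$. By \eqref{eq:transport},
\[
\|\phi_i(x)\|_\infty\le\Big(1+\frac1{2L}\Big)^L\|\phi(x)\|_\infty\le4\sqrt{m(x)}.
\]
For the mass probe,
\[
\phi_i(x)=m(x)\prod_{s=i}^{L-1}\big(1+\ip{\nabla\Psi(\theta_s(x))}{\mathbf 1}\big)\,\mathbf 1 .
\]
The product lies between $(1-\frac1{2L})^L\ge\frac12$ and $(1+\frac1{2L})^L\le2$. Since $\ip{\mathbf 1}{y}=1$, this gives $M_i/2\le Z_i\le2M_i$.

Finally, an update changes $\theta_i(x)$ only if $x$ is active. The new value then has $\ell_\infty$ norm at most $1/(4L)+4\eta_0\le1$.
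\end{proof}

\lemAgree*
\begin{proof}[Proof of Lemma \ref{lem:agree}]
The set $H$ is symmetric. So, for both probes and every $\eta\in H$, the failure of check $s$ gives $|\eta(Z_{s+1}-Z_s)|\le16r\eta^2M^*+\alpha$. Summing over fewer than $L$ consecutive values of $s$, we get
\begin{equation}\label{eq:chain}
|\eta(Z_i-Z_{i'})|\le K\eta^2M^*+L\alpha\qquad\text{for all }i,i'.
\end{equation}
This proves (b).

For (a), apply \eqref{eq:chain} to the mass probe, with step $\eta_0$ and an index $i'$ such that $M_{i'}=M^*$. By Lemma \ref{lem:bounded},
\[
\frac{M^*}2\le Z_{i'}\le Z_i+K\eta_0M^*+\frac{L\alpha}{\eta_0}\le2M_i+\frac{M^*}4+\frac{L\alpha}{\eta_0}.
\]
Thus $M^*\le8M_i+4L\alpha/\eta_0$. Multiply by $K\eta^2$ and use $4K\eta^2/\eta_0\le4K\eta_0\le1$.
\end{proof}

\lemEvents*
\begin{proof}[Proof of Lemma \ref{lem:events}]
Let $\X_0$ be the set of feature vectors in the support of $D$, so $|\X_0|\le N^3$. The checks and the three events depend on the state only through its values on $\X_0$. Fix a phase and condition on the earlier phases, which fixes $U$.

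\emph{Event $E_1$.} Fix $i$, and condition also on all samples of the phase other than $S_i$ and $S_{i+1}$. Only checks $i-1$, $i$, and $i+1$ (if it exists) read these two samples. Call these checks \emph{nearby}. Whenever a nearby check succeeds, write down an \emph{entry} that consists of:
\begin{itemize}
\item the round and the index of the check;
\item the template $(R,w)$ of the witness and the restriction of its group to $\X_0$;
\item a point $x^*\in\X_0$ such that $R(h(x^*))$ is the bin of the witness;
\item the type of the probe and the step size.
\end{itemize}
The point $x^*$ exists because checks try only occupied bins. The number $Q$ of possible entries satisfies
\[
2Q\le2\cdot3N\cdot|\cT|(N^3+1)^d\cdot N^3\cdot4(L+1)\le N^{10d}|\cT|\le e^{\Lambda}.
\]

For any finite list of entries, define its \emph{replay} as follows. Run the phase, keeping track of the state on $\X_0$. Execute the checks that are not nearby exactly as the algorithm does. At a nearby check, read no samples. If the list has an entry for this round and this check, let the check succeed and perform the update described by the first such entry. Otherwise, let the check fail.

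An entry and the current state on $\X_0$ determine the next state on $\X_0$. The outcome of a check that is not nearby is determined by the state on $\X_0$ and by the samples we conditioned on. Therefore, the replay of a fixed list does not depend on $S_i$ or $S_{i+1}$. By induction on the rounds, the replay of the list written during the actual run reproduces that run on $\X_0$.

Fix a list of length $c$. Let $\theta$ be discriminator $i$ at the end of its replay, and let $s=\E\|\theta(x)\|_\infty^2$. By Lemma \ref{lem:bounded}, $\|\theta(x)\|_\infty\le1$. If we pair the examples of $S_i$ with those of $S_{i+1}$, then $\Gain_i(\theta)$ is a sum of $n$ independent copies of
\[
\zeta=\ip{\theta(x')}{y'}-\ip{\theta(x)}{y}-\Psi(\theta(x)),
\]
where $(x,y)$ and $(x',y')$ are independent draws from $D$. By Lemma \ref{lem:psi}, $\E\zeta=-\E\Psi(\theta(x))\le-s/2$ and $|\zeta|\le\|\theta(x')\|_\infty+2\|\theta(x)\|_\infty$. Hence $|\zeta|\le3$ and $\E\zeta^2\le9s$. Lemma \ref{lem:conc}, applied to $\zeta/36$, shows that with probability at least $1-e^{-(c+1)\Lambda}$,
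\[
\Gain_i(\theta)\le n\Big(-\frac s2+\frac{9s}{36}\Big)+36(c+1)\Lambda=-\frac{ns}4+36(c+1)\Lambda .
\]
The probability that this fails for some list is at most $\sum_{c\ge0}Q^ce^{-(c+1)\Lambda}\le2e^{-\Lambda}$. The actual list has length $c_{i-1}+c_i+c_{i+1}$. A union bound over $i$ shows that $E_1$ fails with probability at most $2(L-1)e^{-\Lambda}$.

\emph{Event $E_2$.} By Lemma \ref{lem:conc}, applied to $\one[x\in U]$, it fails with probability at most $e^{-\Lambda}$.

\emph{Event $E_3$.} Only check $L-1$ reads $S_L$. Consider the run in which this check is always declared to fail. Its final state is independent of $S_L$, and it equals the actual final state whenever $c_{L-1}=0$. Condition on this state. The tests and step sizes give at most $Q$ distinct nonzero functions $\xi$ on the support of $D$. Since $136K|\eta|\le1$ and $m\le\sqrt m$, each of them satisfies
\begin{equation}\label{eq:xi}
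|\xi(x,y)|\le3|\eta|\sqrt{m(x)}\le1 .
\end{equation}
By Lemma \ref{lem:conc}, applied to $-\xi$, and a union bound, $E_3$ fails with probability at most $Qe^{-2\Lambda}\le e^{-\Lambda}$.

Over all phases, the failure probability is at most $2L^2e^{-\Lambda}\le2L^2N^{-12}\delta\le\delta/4$.
\end{proof}

\section{Proofs from Subsection \ref{sec:progress}}

\lemProgress*
\begin{proof}[Proof of Lemma \ref{lem:progress}]
Suppose that check $i\ge1$ succeeds. By Lemma \ref{lem:psi},
\begin{align*}
&\Gain_i(\theta_i+\eta\phi_{i+1})-\Gain_i(\theta_i)\\
&\quad\ge\eta Z_{i+1}-\eta\sum_{(x,y)\in S_i}\Big(\ip{\phi_{i+1}(x)}{y}+\ip{\nabla\Psi(\theta_i(x))}{\phi_{i+1}(x)}\Big)-r\eta^2\sum_{(x,y)\in S_i}\|\phi_{i+1}(x)\|_\infty^2 .
\end{align*}
The first sum equals $Z_i$, by \eqref{eq:transport} and $\ip{\mathbf 1}{y}=1$. The second is at most $16M_i$, by Lemma \ref{lem:bounded}. So \eqref{eq:checki} shows that the gain increases by more than $\alpha$. The gain starts at $0$ and no other check changes $\theta_i$, so $\Gain_i(\theta_i)\ge\alpha c_i$. Since $\|\theta_i(x)\|_\infty\le1$ and $\Psi\ge0$, the gain is at most $2n$. Hence $c_i\le n$.

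For the predictor, consider the log loss
\[
\Phi=-\sum_{(x,y)\in S_L:\,x\in U}\ \sum_{j}y_j\ln h(x)_j .
\]
It is nonnegative, it starts at $n_U\ln k\le rn_U$, and only check $0$ changes it. The coordinates of $a(x)$ lie in an interval of length $2\sqrt{m(x)}$, so Hoeffding's lemma gives
\[
\ln\sum_jh(x)_je^{\eta a(x)_j}\le\eta\ip{a(x)}{h(x)}+\frac{\eta^2m(x)}2 .
\]
An update to $h$ therefore decreases $\Phi$ by at least $\eta Z_L-\eta^2M_L/2$. Check $0$ runs only after all other checks have failed, so Lemma \ref{lem:agree} applies. Using part (b), then part (a) with $i=1$, and then \eqref{eq:check0},
\[
\eta Z_L-\frac{\eta^2M_L}2\ge\eta Z_1-2K\eta^2M^*-L\alpha\ge\eta Z_1-16K\eta^2M_1-3L\alpha>\beta-3L\alpha\ge\frac\beta2 .
\]
It follows that $c_0\le2rn_U/\beta=n_U/(128L^2\alpha)\le n$.

In total there are at most $Ln<N$ updates. So the loop reaches a round in which every check fails.
\end{proof}

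\lemDecay*
\begin{proof}[Proof of Lemma \ref{lem:decay}]
Since $\alpha=8\cdot36\Lambda$, Lemma \ref{lem:progress} and $E_1$ give
\[
8c_i\le c_{i-1}+c_i+c_{i+1}+1\qquad\text{for }1\le i\le L-1 .
\]
We prove $c_i\le c_{i-1}/5$ by downward induction on $i$. The claim is trivial whenever $c_i=0$, and in particular for $i=L$. If $c_i\ge1$, then $c_{i+1}\le c_i$ by the induction hypothesis, so $8c_i\le c_{i-1}+3c_i$, as required. Finally, $c_0\le n\le2^L$ gives $c_{L-1}\le2^L5^{1-L}<1$.
\end{proof}

\lemAbstain*
\begin{proof}[Proof of Lemma \ref{lem:abstain}]
The gains are nonnegative, so $E_1$ gives
\[
\E\|\theta_i(x)\|_\infty^2\le\frac\alpha{2n}(c_{i-1}+c_i+c_{i+1}+1).
\]
By Lemma \ref{lem:decay}, the expressions in parentheses sum to at most $3\cdot\frac54c_0+L\le4c_0+L$. A point of $U\setminus A$ has $\|\theta_i(x)\|_\infty>1/(4L)$ for some $i$. By Markov's inequality and Lemma \ref{lem:progress},
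\[
\P[x\in U\setminus A]\le16L^2\sum_{i=1}^{L-1}\E\|\theta_i(x)\|_\infty^2\le\frac{8L^2\alpha}{n}(4c_0+L)\le\frac{n_U}{4n}+\frac{8L^3\alpha}{n}.
\]
The claim follows from $E_2$ and $\Lambda\le\alpha$.
\end{proof}

\section{Proofs from Subsection \ref{sec:termination}}

\lemPhase*
\begin{proof}[Proof of Lemma \ref{lem:phase}]
By Lemma \ref{lem:progress}, every check fails in the final state. Consider the error probe of the test. The failure of check $0$ gives $\eta Z_1\le16K\eta^2M^*+\beta$. By Lemma \ref{lem:agree}(b), and then Lemma \ref{lem:agree}(a) with $i=L$,
\[
\eta Z_L\le17K\eta^2M^*+L\alpha+\beta\le136K\eta^2M_L+18L\alpha+\beta\le136K\eta^2M_L+2\beta .
\]
In the notation of $E_3$, this says that $\sum_{(x,y)\in S_L}\xi(x,y)\le2\beta$. Lemma \ref{lem:decay} gives $c_{L-1}=0$, so $E_3$ and \eqref{eq:xi} yield
\[
\E\xi\le\E\xi^2+\frac{2\beta+2\Lambda}{n}\le9\eta^2\,\E[m(x)]+\frac{3\beta}{n}.
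\]
Substitute the definition of $\xi$ and use $136K+9\le200K$.
\end{proof}

\lemFinite*
\begin{proof}[Proof of Lemma \ref{lem:finite}]
By Lemma \ref{lem:events}, we may assume that the three events hold in every phase. The final active sets of the $L$ phases, together with the set $U^*$ left after the last phase, partition $\X$. On the final active set of a phase, the output agrees with the predictor at the end of that phase. Iterating Lemma \ref{lem:abstain} gives
\[
\P[x\in U^*]\le2^{-L}+\frac{18L^3\alpha}{n}\le\frac{L\beta}{n}.
\]

Fix a test $\tau$. For the output $h$, let $b=\E\ip{a_{\tau,h}(x)}{y-h(x)}$ and $\mu=\E\|a_{\tau,h}(x)\|_\infty^2$. Sum Lemma \ref{lem:phase} over the phases, and use $|\eta\ip{a_{\tau,h}}{y-h}|\le1$ on $U^*$. We obtain
\[
\eta b\le200K\eta^2\mu+\frac{4L\beta}{n}\qquad\text{for every }\eta\in H .
\]
Taking $\eta=\pm u\eta_0$ and dividing by $u\eta_0$ gives
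\[
|b|\le u\mu+\frac{\gamma_0}{u}\qquad\text{for every }u\in\{1,2^{-1},\dots,2^{-L}\}.
\]
If $\mu\le\gamma_0$, then $u=1$ gives $|b|\le2\gamma_0$. Otherwise $\sqrt{\gamma_0/\mu}\in[2^{-L},1]$, because $\mu\le1$ and $\gamma_0\ge1/n\ge2^{-L}$. We can then choose $u$ between $\sqrt{\gamma_0/\mu}$ and $2\sqrt{\gamma_0/\mu}$, which gives $|b|\le3\sqrt{\gamma_0\mu}$.
\end{proof}

\lemGeneral*
\begin{proof}[Proof of Lemma \ref{lem:general}]
Consider the following experiment. Draw $N^3$ independent examples from $D$, and let $\hat D$ be their empirical distribution. Draw $N$ independent uniform indices from $\{1,\dots,N^3\}$, and run the algorithm on the corresponding examples. Given $\hat D$, the input consists of independent draws from $\hat D$. So the conclusion of Lemma \ref{lem:finite}, with expectations under $\hat D$, fails with probability at most $\delta/4$.

The indices are distinct with probability at least $1/2$. From now on we condition on this event, which raises the failure probability above to at most $\delta/2$. Under this conditioning, the input consists of $N$ independent draws from $D$, as in the real algorithm. The other $N'=N^3-N$ examples are independent draws from $D$ that are also independent of the output $h$.

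Fix $h$, and consider the functions $\ip{a_{\tau,h}(x)}{y-h(x)}$ and $\|a_{\tau,h}(x)\|_\infty^2$ for all tests $\tau$. They take values in $[-2,2]$. They have at most $2|\cT|(N'+1)^{d+1}$ restrictions to any $N'$ examples, since these examples occupy at most $N'$ bins of each template. By Lemma \ref{lem:uc}, with probability at least $1-\delta/2$, their expectations under $D$ and $\hat D$ all differ by at most
\[
\kappa=O\big(\sqrt{\Lambda/N'}\big)+\frac{4N}{N^3}=O(1/N),
\]
where we used $\Lambda\le N$. Define $b$ and $\mu$ as in the previous proof, with expectations under $D$. With probability at least $1-\delta$, every test satisfies
\[
|b|\le3\sqrt{\gamma_0(\mu+\kappa)}+2\gamma_0+\kappa\le\sqrt{\gamma\mu}+\gamma,\qquad\text{where }\gamma=9(\gamma_0+\kappa).\qedhere
\]
\end{proof}

\lemRuntime*
\begin{proof}[Proof of Lemma \ref{lem:runtime}]
The proof of Lemma \ref{lem:progress} applies to every input. So there are at most $L^2n\le N$ updates and $O(L^2n)$ rounds. A round runs at most $L$ checks. A check tries $|\cT|$ templates, at most $2n$ bins for each, at most two probes, and $2(L+1)$ step sizes. This gives $O(L^4n^2|\cT|)=O(|\cT|N^2)$ oracle calls.

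All updates act pointwise. The state at a point $x$, and its membership in $U$ and $A$, can therefore be computed by going through the list of updates. Each update requires one evaluation of a group, one evaluation of a template, and a number of operations polynomial in $k$ and $L$. This procedure evaluates the output and also provides the weights for the oracle calls.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and the Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a Hadamard matrix whose order is the power of two in $[k,2k)$, and keep its first $k$ columns. For each row $\sigma\in\{-1,1\}^k$, include the template $(R,w)$ with $w\equiv\sigma$. Include one more template, with a constant binning and $w(x,u)=f(x)-u$. Then $|\cT|\le2k$, and the templates depend on $x$ only through $f(x)$. Lemma \ref{lem:runtime} gives the computational claims. Suppose that the conclusion of Theorem \ref{thm:tests} holds.

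\emph{Item 1.} Let $e=e_h(g,v)$ and $\mu=\mu_h(g,v)$. The columns of the matrix are orthogonal, so the average of $\ip{\sigma}{e}^2$ over the rows is $\|e\|_2^2$. Hence
\[
\|e\|_2\le\max_\sigma|\ip{\sigma}{e}|\le\sqrt{\gamma\mu}+\gamma .
\]
If $\mu\ge\gamma$, this is at most $2\sqrt{\gamma\mu}$. If $\mu<\gamma$, then $\|e\|_2\le\|e\|_1\le2\mu\le2\sqrt{\gamma\mu}$.

\emph{Item 2.} Choose any group $g_v$ for each bin $v$, and let $z$ be the concatenation of the vectors $e_h(g_v,v)$. The corresponding cells are disjoint, so their masses sum to at most $1$. Thus $\|z\|_1\le2$, and $\|z\|_2\le2\sqrt\gamma$ by item 1. For $p\ge2$, we have $\|z\|_p\le\|z\|_2$. For $1<p<2$, H\"older's inequality gives
\[
\|z\|_p\le\|z\|_1^{2/p-1}\,\|z\|_2^{2-2/p}\le2\gamma^{1-1/p}.
\]
Take the supremum over the groups $g_v$.

\emph{Item 3.} Let $a=g\cdot(f-h)$ and $s=\E\|a(x)\|_2^2\ge\E\|a(x)\|_\infty^2$. Expanding the squares and using the last template,
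\[
\E\big[g(x)\big(\|h(x)-y\|_2^2-\|f(x)-y\|_2^2\big)\big]=2\,\E\ip{a(x)}{y-h(x)}-s\le2\sqrt{\gamma s}+2\gamma-s\le3\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Let $y=(Y,1-Y)$ and $\cG=\{(1+\chi)/2:\chi\in\mathcal C\}\cup\{1\}$. This class has VC dimension at most $d+1$, and one call to the oracle for $\mathcal C$ implements its oracle. Split $[0,1]$ into $\lambda=\lceil1/\varepsilon\rceil$ equal intervals, and let $R(u)$ be the midpoint of the interval that contains $u_1$. Apply Theorem \ref{thm:main} with any $f$, and set $\bar h=R\circ h$ and $\mu_v=\P[\bar h(x)=v]$.

For $\chi=2g-1$, item 1 and the bound $|\bar h(x)-h(x)_1|\le1/(2\lambda)$ give
\[
\big|\E\big[\chi(x)\one[\bar h(x)=v](v-Y)\big]\big|\le2\|e_h(g,v)\|_2+\|e_h(1,v)\|_2+\frac{\mu_v}{2\lambda}\le6\sqrt{\gamma\mu_v}+\frac{\mu_v}{2\lambda}.
\]
By the Cauchy--Schwarz inequality, the sum over $v$ is at most $6\sqrt{\gamma\lambda}+1/(2\lambda)$. This is at most $\varepsilon$ when $\gamma\le\varepsilon^3/288$, for which $N=\tilde O(d/\varepsilon^3)$ suffices.
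\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:decision}]
Let $R(u)$ be the action played on the prediction $u$, and use the templates $(R,w)$ with $w\equiv\ell_b-\ell_{b'}$ for all pairs $b,b'$. Let
\[
a_b(x)=g_b(x)\,\one[R(h(x))=b]\,(\ell_b-\ell_{\pi(b)}),\qquad\mu_b=\P[R(h(x))=b].
\]
The replacement lowers the expected loss by $\sum_b\E\ip{a_b(x)}{y}$. Since $b$ is a best response wherever $a_b\ne0$, we have $\ip{a_b(x)}{h(x)}\le0$. By Theorem \ref{thm:tests} and the bound $|\ip{a_b(x)}{y}|\le\one[R(h(x))=b]$,
\[
\E\ip{a_b(x)}{y}\le\min\{\mu_b,\ \sqrt{\gamma\mu_b}+\gamma\}\le2\sqrt{\gamma\mu_b}.
\]
The sum over $b$ is at most $2\sqrt{\gamma B}$. For $B\le N$ this is $\tilde O(\sqrt{dB/N})$, and for $B>N$ the claim is trivial.
\end{proof}

\end{document}
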